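\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\allowdisplaybreaks[2]
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\E}{\mathcal E}
\newcommand{\LL}{\mathcal L}
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal K}

\begin{document}

\begin{center}
{\bf\Large Kernel-independent decay of viscoelastic waves}\\[2mm]
{\bf\Large with completely monotone memory by means of}\\[2mm]
{\bf\Large an unbounded time-varying delay in the internal feedback}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
\noindent{\bf Abstract:} We study a viscoelastic wave equation with the feedback $a_0u_t(t)+a_1(t)u_t(t-\tau(t))$ acting on the whole domain. Let $a_0\ge0$, $\varepsilon>0$, and let $\eta>0$ be non-increasing with $\int_1^\infty\eta(t)t^{-1/2}\dd t<\infty$. We construct a smooth unbounded delay $\tau$ and a coefficient $|a_1(t)|\le a_0+\varepsilon$ for which the velocity, strain, stress and feedback force are $O(\exp(-\int_0^t\eta))$. One feedback serves all bounded domains and all positive completely monotone relaxation functions of mass less than one, however slowly they decay. For $a_0=0$ and bounded kernels, it gives the same rate for large solutions of a class of nonlinear equations in which the memory acts on the whole restoring force. The integral condition is sharp when $t\eta(t)$ is non-decreasing. We also show that no delay with $\tau'\neq1$ almost everywhere gives a uniform decay exponent larger than that of a power kernel.
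\end{quote}

\section{Introduction}

This paper is concerned with the problem
\begin{equation}\label{1.1}
\left\{\begin{array}{ll}
\displaystyle u_{tt}-\Delta u+\int_0^tg(t-s)\Delta u(s)\dd s&\\[2mm]
\qquad\qquad+\,a_0u_t(t)+a_1(t)u_t(t-\tau(t))=0&\text{in }\Omega\times(0,\infty),\\[1mm]
u=0&\text{on }\partial\Omega\times[0,\infty),\\[1mm]
u(0)=u_0,\quad u_t(0)=u_1&\text{in }\Omega,\\[1mm]
u_t=f_0&\text{in }\Omega\times(-\infty,0),
\end{array}\right.
\end{equation}
where $\Omega\subset\mathbb R^n$ is a bounded domain, $a_0\ge0$ is a constant, $a_1$ is a bounded real function and $\tau(t)\ge0$ is the delay. We ask how fast the feedback can make the solutions decay when the relaxation function $g$ decays slowly.

For $a_0=a_1=0$, Messaoudi \cite{M} obtained the general decay rate $\exp(-k\int_0^t\xi)$ for kernels with $g'\le-\xi(t)g$. Sharper estimates, again expressed through $g$, are due to Alabau-Boussouira and Cannarsa \cite{AC} and Conti and Pata \cite{CP}; see \cite{Bo} for recent two-sided estimates with infinite memory. Additional damping does not remove the dependence on $g$. Fabrizio and Polidoro \cite{FP} proved that, even with friction, exponential decay of the solutions forces exponential decay of the kernel; see also \cite{AR,Mu}. Hannsgen and Wheeler \cite{HW} showed that boundary feedback does not help when the kernel decays algebraically and the creep modes dominate.

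Delay is usually regarded as a further obstacle. For $g=0$ and constant $a_1>0$ and $\tau$, Nicaise and Pignotti \cite{NP1} proved stability if $a_1<a_0$ and found destabilizing delays otherwise. They treated time-varying delays in \cite{NP2}. Kirane and Said-Houari \cite{KS} showed that memory allows $a_1=a_0$. Liu \cite{Liu}, whose work is our starting point, extended the general decay estimate to \eqref{1.1} with a constant $a_1$ of either sign, assuming that
\begin{equation}\label{1.2}
0<\tau_0\le\tau(t)\le\overline\tau,\qquad\tau'(t)\le d<1,\qquad|a_1|<\sqrt{1-d}\,a_0 .
\end{equation}
Later papers allow $a_0=0$ \cite{ANP,DY}, time-dependent coefficients \cite{CBP,PP}, or bounded delays with no condition on $\tau'$ \cite{CoP,P}. These results show that the type of decay of the undelayed equation survives a suitably small delay term. None of them gives more than polynomial decay when $g(t)=c(1+t)^{-p}$.

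We prove that a time-varying delay can make the decay rate independent of the relaxation function. Let $\eta$ be positive and non-increasing, with
\begin{equation}\label{1.3}
\int_1^\infty\frac{\eta(t)}{\sqrt t}\dd t<\infty .
\end{equation}
We construct one pair $(a_1,\tau)$, with $\tau$ unbounded and $a_1$ allowed to change sign, which gives the rate $\exp(-\int_0^t\eta)$ for every $\Omega$ and every positive completely monotone $g$ of mass less than one. The feedback reads only past velocities and uses no information on $g$ or $\Omega$. If $a_0=0$, its coefficient is arbitrarily small and tends to zero. In that case, for bounded $g$, it also acts at the same rate on large solutions of nonlinear equations of the type introduced by MacCamy \cite{Mac}, provided they satisfy the energy identity.

Two converse results complete the picture. If $t\eta(t)$ is non-decreasing and \eqref{1.3} fails, then no nonzero motion can decay at this rate together with the force that drives it, unless $g$ itself is $O(\exp(-k\int_0^t\eta))$ for some $k>0$. And if $\tau'\ne1$ almost everywhere, as in \eqref{1.2}, then the exponent of a power kernel cannot be exceeded uniformly in the data.

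The idea of the construction is the following. The memory is a superposition of modes $e^{-\lambda t}$, where $\lambda$ may be arbitrarily small. These modes are driven by the internal force, which Newton's law expresses through the velocity and the feedback alone. Our delay returns infinitely often to each past instant, with weights that cancel the contribution of that instant to all slow modes at once.

Several ingredients come from earlier work. Cancelling modes by delayed copies of a signal is the principle of input shaping \cite{SS}. A rapidly varying delay was used to imitate a distributed one in \cite{MVN}. Interpolation at the real zeros of an entire function is classical in Bernstein's approximation problem \cite{dB}, and \eqref{1.3} is the counterpart of Carleman's condition in the Stieltjes moment problem. The use of the resolvent kernel goes back to \cite{Mac,DN}, and our Lyapunov functionals follow the three-term pattern of \cite{M,Liu}.

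Section \ref{s2} contains the assumptions and the statements. The feedback is constructed in Section \ref{s3}, the decay estimates are derived in Section \ref{s4}, and the converse results are proved in Section \ref{s5}.

\section{Preliminaries and main results}\label{s2}

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$, or of another real Hilbert space $H$. The symbol $*$ denotes convolution on $[0,t]$, and $e_\lambda(t)=e^{-\lambda t}$. The constants $C$ may change from line to line. The assumptions on $g$ are:
\begin{quote}
(G1) $g:(0,\infty)\to(0,\infty)$ is non-increasing and $l:=1-\int_0^\infty g(s)\dd s>0$.

(G2) $g$ is completely monotone, that is, $(-1)^jg^{(j)}\ge0$ for all $j\ge0$.
\end{quote}
No decay rate is imposed, and $g$ may be unbounded at $0$. Examples, for small $c>0$, are $c(1+t)^{-p}$ and $c(e+t)^{-1}\log^{-p}(e+t)$ with $p>1$, and $c\exp(-(1+t)^\alpha)$ with $0<\alpha\le1$.

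A {\it rate} is a non-increasing function $\eta:[0,\infty)\to(0,\infty)$. It is {\it regular} if $t\eta(t)$ is non-decreasing. We put
\[
\omega(t)=\int_0^t\eta(s)\dd s,\qquad W(t)=e^{\omega(t)} .
\]
The function $\omega$ is concave and subadditive.

With $v=u_t$ and $w=u-g*u$, so that $\nabla w$ is the stress, consider
\begin{equation}\label{2.1}
v'-\Delta w+a_0v=f .
\end{equation}
Solutions belong to $C([0,\infty);H_0^1(\Omega))\cap C^1([0,\infty);L^2(\Omega))$ and satisfy the equation in $H^{-1}(\Omega)$. Problem \eqref{1.1} corresponds to the force
\begin{equation}\label{2.2}
f(t)=-a_1(t)v(t-\tau(t)).
\end{equation}

\begin{lemma}\label{le2.1}
Under {\rm(G1)} and {\rm(G2)}, the resolvent $r=g+g*g+\cdots$ has the form $r=\int e_\lambda\dd\mu(\lambda)$, where $\mu$ is a positive measure on $(0,\infty)$ with
\[
\int\frac{{\rm d}\mu}{\lambda}=\frac{1-l}{l},\qquad\mu((0,\infty))=g(0+).
\]
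\end{lemma}

{\bf Proof.} Recall that a function which is holomorphic in $\mathbb C\setminus(-\infty,0]$, non-negative on $(0,\infty)$, and has non-positive imaginary part in the upper half-plane, equals $c+\int_{[0,\infty)}(z+\lambda)^{-1}\dd\mu(\lambda)$ with $c\ge0$ and $\mu\ge0$ \cite[Chapter 7]{SSV}. By Bernstein's theorem, the Laplace transform $\hat g$ has these three properties. It is non-real off the real axis and less than $1$ on $(0,\infty)$. Hence $\hat r=\hat g/(1-\hat g)$ has the three properties too. The assertions follow from the limits of $\hat r(z)$ at $0+$ and $+\infty$, and of $z\hat r(z)$ at $+\infty$. \quad$\Box$

\medskip
Set $\theta_\lambda=e_\lambda*w$. Since $u=w+r*w$,
\begin{equation}\label{2.3}
u=w+\int\theta_\lambda\dd\mu,\qquad\theta_\lambda'=w-\lambda\theta_\lambda .
\end{equation}
This is the representation of the material by a Kelvin chain. We use the sum of the kinetic energy and the energy stored in the springs of the chain:
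\begin{equation}\label{2.4}
\E(t)=\frac12\|v\|^2+\frac12\|\nabla w\|^2+\frac12\int\lambda\|\nabla\theta_\lambda\|^2\dd\mu .
\end{equation}
By \eqref{2.3} and the Cauchy--Schwarz inequality,
\begin{equation}\label{2.5}
\|u_t\|^2+l\|\nabla u\|^2\le2\E(t),\qquad 2\E(0)=\|u_1\|^2+\|\nabla u_0\|^2 .
\end{equation}
Let $\varphi_k$ be the orthonormal Dirichlet eigenfunctions of $-\Delta$, with eigenvalues $\sigma_k$. We call a solution {\it modal} if it involves only finitely many $\varphi_k$.

\begin{lemma}\label{le2.2}
Assume {\rm(G1)} and {\rm(G2)}. For $u_0\in H_0^1(\Omega)$, $u_1\in L^2(\Omega)$ and $f\in L^1_{\rm loc}([0,\infty);L^2(\Omega))$, equation \eqref{2.1} has a unique solution. Its eigenfunction expansion converges in energy, locally uniformly in time. Modal solutions satisfy
\begin{equation}\label{2.6}
\E'=(f,v)-a_0\|v\|^2-D,\qquad D:=\int\|\nabla\theta_\lambda'\|^2\dd\mu .
\end{equation}
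\end{lemma}

{\bf Proof.} Each Fourier coefficient solves a scalar linear Volterra equation, which has a unique solution in $W^{2,1}_{\rm loc}$. For a modal solution $w$ is locally absolutely continuous, and
\[
\|\theta_\lambda(t)\|\le\min\{t,\lambda^{-1}\}\sup_{[0,t]}\|w\|,\qquad
\int\|\theta_\lambda'\|\dd\mu\le r\|w(0)\|+r*\|w'\|\in L^1_{\rm loc}.
\]
These bounds justify differentiation under the integrals in $\mu$, here and in Section \ref{s4}. Multiplying \eqref{2.1} by $v=w'+\int\theta_\lambda'\dd\mu$ gives \eqref{2.6}. Thus $\sqrt{2\E(t)}\le\sqrt{2\E(0)}+\int_0^t\|f\|$, and the expansion converges. \quad$\Box$

\medskip
A pair $(a_1,\tau)$ is {\it admissible} if $a_1$ is bounded and piecewise continuous, $\tau\in C^\infty([0,\infty))$, $\tau\ge1$, and $\tau(t)\le t$ wherever $a_1(t)\ne0$. For such a pair $f_0$ plays no role, and Lemma \ref{le2.2} solves \eqref{1.1} in steps of length one.

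\begin{theorem}\label{th1}
Let $a_0\ge0$, $\varepsilon>0$, and let $\eta$ be a rate satisfying \eqref{1.3}. There is an admissible pair $(a_1,\tau)$, depending only on $a_0$, $\varepsilon$ and $\eta$, with
\begin{equation}\label{2.7}
\sup_{t\ge0}|a_1(t)|\le a_0+\varepsilon,\qquad\limsup_{t\to\infty}|a_1(t)|\le a_0,
\end{equation}
and with the following property. For every bounded domain $\Omega$ and every $g$ satisfying {\rm(G1)} and {\rm(G2)}, there is a constant $K$ such that all solutions of \eqref{1.1} satisfy
\begin{equation}\label{2.8}
\E(t)+\|a_1(t)u_t(t-\tau(t))\|^2\le K\E(0)\,e^{-2\int_0^t\eta(s)\dd s},\qquad\forall\ t\ge0 .
\end{equation}
\end{theorem}

For the nonlinear result, let $V$ be a Banach space, continuously and densely embedded in a Hilbert space $H$. Let $\Phi\in C^1(V)$ and $\A=\Phi':V\to V'$ satisfy
\begin{equation}\label{2.9}
\|u\|^2\le c_0\Phi(u),\qquad\Phi(u)\le c_0\langle\A(u),u\rangle,\qquad\forall\ u\in V,
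\end{equation}
with some $c_0>0$, and consider
\begin{equation}\label{2.10}
u_{tt}+\A(u)-\int_0^tg(t-s)\A(u(s))\dd s+a_1(t)u_t(t-\tau(t))=0 .
\end{equation}
If $g$ is bounded, a solution $u\in C([0,T_*);V)\cap C^1([0,T_*);H)$ has $u_{tt}+\A(u)\in L^\infty_{\rm loc}([0,T_*);H)$; see \eqref{4.8}. We call it an {\it energy solution} if $\E_0:=\frac12\|u_t\|^2+\Phi(u)$ is locally absolutely continuous and $\E_0'=(u_{tt}+\A(u),u_t)$.

\begin{theorem}\label{th2}
Let $(a_1,\tau)$ be the pair constructed for Theorem \ref{th1} with $a_0=0$. Assume {\rm(G1)}, {\rm(G2)}, $g(0+)<\infty$ and \eqref{2.9}. Then every energy solution of \eqref{2.10} satisfies
\[
\E_0(t)+\|a_1(t)u_t(t-\tau(t))\|^2\le K\E_0(0)\,e^{-2\int_0^t\eta(s)\dd s},\qquad0\le t<T_*,
\]
where $K$ depends only on $\varepsilon$, $\eta$, $g$ and $c_0$. If $\A(u)=-\Delta u+|u|^\gamma u$ with $\gamma>0$ and $(n-2)\gamma\le2$, then each datum in $H_0^1(\Omega)\times L^2(\Omega)$ gives a unique energy solution with $T_*=\infty$.
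\end{theorem}

The estimate also covers classical solutions, for as long as they exist, of MacCamy's model $\A(u)=-\sigma(u_x)_x$ with Dirichlet conditions, $\sigma(0)=0$ and $\sigma'$ between two positive constants.

The next theorem determines which regular rates can be attained.

\begin{theorem}\label{th3}
Let $a_0\ge0$, let $g$ satisfy {\rm(G1)}, and let $\eta$ be a regular rate.

{\rm(1)} Suppose that \eqref{1.3} fails and that \eqref{2.1}, with some force $f$, has a solution $u\not\equiv0$ such that $\|u(t)\|+\|f(t)\|\le Ce^{-\omega(t)}$. Then $g(t)=O(e^{-k\omega(t)})$ as $t\to\infty$ for some $k>0$. If $\eta(t)\to0$, this holds for every $k<1$.

{\rm(2)} If {\rm(G2)} also holds, the following are equivalent. In each statement, $K$ and $k$ are some positive constants.
\begin{itemize}
\item[\rm(a)] For some admissible pair, all solutions of \eqref{1.1} satisfy $\E(t)+\|f(t)\|^2\le K\E(0)e^{-k\omega(t)}$, with $f$ given by \eqref{2.2}.
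\item[\rm(b)] For some force $f$, some solution $u\not\equiv0$ of \eqref{2.1} satisfies $\|u(t)\|+\|f(t)\|\le Ke^{-k\omega(t)}$.
\item[\rm(c)] Either \eqref{1.3} holds, or $g(t)\le Ke^{-k\omega(t)}$ for $t\ge1$.
\end{itemize}
\end{theorem}

Finally, the usual condition $\tau'\le d<1$ has to be given up.

\begin{theorem}\label{th4}
Let $a_0\ge0$ and assume {\rm(G1)}. Let $a_1$ be bounded and measurable, and let $\tau\ge0$ be locally Lipschitz with $\tau'\ne1$ almost everywhere. Let $\eta$ be a rate tending to zero. Suppose that for $u_0=0$, $f_0=0$ and every $u_1\in L^2(\Omega)$, problem \eqref{1.1} has a solution with
\begin{equation}\label{2.11}
\|u_t(t)\|+\|\nabla u(t)\|+\|a_1(t)u_t(t-\tau(t))\|\le C\|u_1\|e^{-\omega(t)} .
\end{equation}
Then $\int_0^\infty ge^{k\omega}\dd t<\infty$ for every $k\in(0,1)$ such that $\int_0^\infty e^{-(1-k)\omega}\dd t<\infty$.
\end{theorem}

\begin{remark}\rm
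Let $g=c(1+t)^{-p}$ satisfy (G1). By Theorem \ref{th4}, for $\tau'\ne1$ a.e.\ the bound \eqref{2.11} with $e^{-\omega}=(1+t)^{-q}$ requires $q\le p$. With admissible pairs, the decay $\exp(-\sqrt t/\log^\beta t)$ is attainable if and only if $\beta>1$. For $g=c\exp(-(1+t)^\alpha)$ the same decay is attainable, and it is faster than $g$ when $\alpha<1/2$. When $1/2\le\alpha<1$, no nonzero solution and its force can both be $O(\exp(-kt^\alpha))$ with $k>1$.
\end{remark}

\begin{remark}\rm
The functional $E$ of \cite{Liu} contains $\frac12\int_0^tg(t-s)\|\nabla u(t)-\nabla u(s)\|^2\dd s$. If $u$ is not constant on $[0,T]$, this term is at least $cg(t)$ for $t\ge T$, with $c>0$, whatever the later motion is. So $E$ cannot detect decay faster than $g$, and \eqref{2.8} is not claimed for it. Theorem \ref{th4} concerns only quantities that \eqref{2.8} controls, so the acceleration is not an effect of the change of functional.
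\end{remark}

\begin{remark}\rm
The cancellation uses the exact values of $a_0$, $a_1$ and $\tau$. It also uses that the feedback acts on all of $\Omega$ and that the memory starts at $t=0$, as in \cite{Liu}. We make no claim of robustness in these respects.
\end{remark}

\section{Construction of the feedback}\label{s3}

The wave equation does not appear in this section. For a continuous function $v$ with values in $H$, let $f$ be given by \eqref{2.2} and put
\begin{equation}\label{3.1}
\chi_\lambda=e_\lambda v(0)+e_\lambda*\big(f+(\lambda-a_0)v\big),\qquad\lambda>0 .
\end{equation}
If $v$ is locally absolutely continuous, possibly in a larger space, integration by parts gives
\begin{equation}\label{3.2}
\chi_\lambda-v=e_\lambda*(f-v'-a_0v).
\end{equation}

\begin{proposition}\label{pr3.1}
Let $a_0$, $\varepsilon$, $\eta$ be as in Theorem \ref{th1}. There exist an admissible pair satisfying \eqref{2.7}, a constant $C$, and a bounded function $\Gamma$ with $\Gamma(t)\to a_0^2$ as $t\to\infty$, such that for all $T>0$, $\lambda>0$ and $v\in C([0,T];H)$,
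\begin{align}
W(T)\|f(T)\|&\le C\sup_{[0,T]}W\|v\|,\label{3.3}\\
\int_0^TW^2\|f\|^2\dd t&\le C\|v(0)\|^2+\int_0^T\Gamma W^2\|v\|^2\dd t,\label{3.4}\\
\int_0^TW^2\|\chi_\lambda\|^2\dd t&\le C\|v(0)\|^2+C\int_0^TW^2\|v\|^2\dd t.\label{3.5}
\end{align}
\end{proposition}

The essential point is that \eqref{3.5} is uniform as $\lambda\to0$. It rests on an interpolation lemma in which the nodes are allowed to move.

\begin{lemma}\label{le3.2}
Let the rate $\eta$ satisfy \eqref{1.3}. There exist numbers $b_j\ge j^2$ $(j\ge1)$ and a positive non-increasing function $\rho$ on $[0,\infty)$, with
\begin{equation}\label{3.6}
\lim_{b\to\infty}(1+b)^Ne^{N\omega(b)}\rho(b)=0\quad\text{for every }N,
\end{equation}
such that the following holds. Given real numbers $y_j$ with $|y_j-b_j|\le\frac14$, put
\[
B(z)=\prod_{j\ge1}\Big(1-\frac z{y_j}\Big),\qquad\ell_j(z)=\frac{B(z)}{B'(y_j)(z-y_j)},
\]
\[
R(z;b,\lambda)=e^{-\lambda(b-z)}-\sum_{y_j\le b}\ell_j(z)e^{-\lambda(b-y_j)} .
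\]
Then, for $|z|\le\frac14$, $b\ge\frac12$ and $\lambda\ge0$,
\begin{equation}\label{3.7}
|\ell_j(z)|+|\ell_j'(z)|\le\rho(y_j),\qquad|R(z;b,\lambda)|+|\partial_zR(z;b,\lambda)|\le\rho(b).
\end{equation}
\end{lemma}

{\bf Proof.} By \eqref{1.3}, $\int_1^\infty\omega(t)t^{-3/2}\dd t<\infty$, so $\sum2^{-k}\omega(4^{k+1})<\infty$. We can therefore choose integers $m_k\ge0$ with
\[
\sum_{k\ge1}m_k2^{-k}\le\frac\pi2,\qquad\frac{m_k}{\omega(4^{k+1})}\to\infty .
\]
In particular $m_k\to\infty$. Define
\[
G(z)=\prod_k(1-{\rm i}2^{-k}z)^{m_k},\quad M(b)=\prod_k(1+4^{-k}b)^{m_k/2},\quad\vartheta(s)=\sum_km_k\arctan(2^{-k}s).
\]
The increasing function $M$ grows faster than any power, and $M\ge2^{m_k/2}$ on $[4^k,4^{k+1}]$. Hence
\begin{equation}\label{3.8}
\frac{\log M(b)}{\omega(b)+\log b}\to\infty\quad\text{as }b\to\infty .
\end{equation}

The formula $B_0(z^2)=\frac12(G(z)+G(-z))$ defines an entire function of order at most $\frac12$, and $B_0(b)=M(b)\cos\vartheta(\sqrt b)$ for $b\ge0$. Since $|G(z)|>|G(-z)|$ for ${\rm Im}\,z>0$, the zeros of $B_0$ are exactly the numbers $b_j$ with $\vartheta(\sqrt{b_j})=(j-\frac12)\pi$, and they are simple. Hadamard's theorem gives $B_0(z)=\prod(1-z/b_j)$.

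For $j\ge1$ define $d_j$ by $\vartheta(\sqrt{d_j})=j\pi$, so that $|B_0(d_j)|=M(d_j)$, and put $d_0=\frac12$. From $0<\vartheta'\le\pi/2$ we get, for $j,k\ge1$,
\[
b_j\ge(2j-1)^2,\qquad|b_k-d_j|\ge(\sqrt{b_k}-\sqrt{d_j})^2\ge(2(k-j)-1)^2 .
\]
In particular $d_{j-1}<y_j<d_j$. Moreover $\vartheta(2s)-\vartheta(s)\ge m_k(\arctan4-\arctan2)$ for $2^k\le s\le2^{k+1}$, so $d_{j+1}\le4d_j$ for large $j$. Fix $q\ge1$ with $d_{j+1}\le qd_j$ for all $j\ge0$.

On the circle $|\zeta|=d_j$, $j\ge1$, we have
\[
|B(\zeta)|\ge|B(d_j)|\ge M(d_j)\prod_k\Big(1-\frac1{4b_k}\Big)\Big(1-\frac1{4|b_k-d_j|}\Big)\ge cM(d_j),
\]
with an absolute constant $c>0$. Also $|B(z)|\le C$ for $|z|\le\frac12$. For such $z$, the residue theorem yields
\begin{equation}\label{3.9}
\Big|e^{\lambda z}-\sum_{k\le j}\ell_k(z)e^{\lambda y_k}\Big|
=\frac1{2\pi}\Big|\oint_{|\zeta|=d_j}\frac{B(z)e^{\lambda\zeta}}{(\zeta-z)B(\zeta)}\dd\zeta\Big|\le\frac{Ce^{\lambda d_j}}{M(d_j)} .
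\end{equation}
The resulting bound is trivially true for $j=0$ as well.

Taking $\lambda=0$ and subtracting two consecutive sums, we find $|\ell_j(z)|\le C/M(d_{j-1})\le C/M(y_j/q)$. If $d_j\le b<d_{j+1}$, the sum in $R$ consists of the terms $k\le j$ and possibly the term $k=j+1$. So \eqref{3.9} gives $|R|\le C/M(d_j)\le C/M(b/q)$. By Cauchy's estimate, \eqref{3.7} holds with $\rho(b)=C/M(b/q)$. Finally, \eqref{3.6} follows from \eqref{3.8} and $\omega(b)\le q\,\omega(b/q)$. \quad$\Box$

\medskip
{\bf Proof of Proposition \ref{pr3.1}.} {\it Step 1: time scales.} For integers $L\ge1$ and $i\ge0$ let
\[
S(L,i)=\sup_{b\ge0}\,(1+b)^3\rho(b)\frac{W(i+Lb)}{W(i)},\qquad S_0=\sup_{b\ge0}\,(1+b)^3\rho(b).
\]
The quotient is non-increasing in $i$ and is at most $\exp(L\min\{\omega(b),\eta(i)b\})$. Since $\eta(i)\to0$, \eqref{3.6} shows that $S(L,i)$ is finite and decreases to $S_0$ as $i\to\infty$.

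Let $L_0=4\nu$, where the integer $\nu\ge4$ will be fixed in Step 3. Put $L_{i+1}=L_i+1$ if $S(L_i+1,i+1)\le2S_0$, and $L_{i+1}=L_i$ otherwise. Then $L_i\to\infty$ and $S(L_i,i)\le\max\{S(L_0,0),2S_0\}$. Thus, for $t\ge i$ and $b=(t-i)/L_i$,
\begin{equation}\label{3.10}
\rho(b)W(t)\le C(1+b)^{-3}W(i),\qquad L_i\le L_{\lfloor t\rfloor}\le(1+b)L_i .
\end{equation}

{\it Step 2: definition of $a_1$ and $\tau$.} Let $\beta_m=L_m^{-1/2}$. In each $(m,m+1)$ choose disjoint closed intervals $I_{m,0}$ and $I_{m,j}$, $I^*_{m,j}$ $(j\ge1)$, with
\[
|I_{m,0}|=1-\beta_m,\qquad|I_{m,j}|=|I^*_{m,j}|=\frac{\beta_m}{4j^2}.
\]
This is possible because the total length is less than one. For $i\ge0$ and $j\ge1$ set
\[
J_{i,0}=I_{i+2,0},\qquad J_{i,j}=I_{m,j},\quad J^*_{i,j}=I^*_{m,j}\quad\text{with }m=i+\lfloor L_ib_j\rfloor .
\]
The starred intervals are used only for $i<\nu$. For fixed $j$ the index $m$ is strictly increasing in $i$, so these intervals are pairwise disjoint. Only finitely many of them meet a bounded set.

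For $s\in[i,i+1)$, let $t_j(s)$ and $t_j^*(s)$ be the images of $s$ under the increasing affine maps of $[i,i+1]$ onto $J_{i,j}$ and $J^*_{i,j}$. For $j\ge1$, the nodes
\[
y_j=\frac{t_j(s)-i}{L_i},\qquad y_j^*=\frac{t_j^*(s)-i}{L_i}
\]
are within $1/L_i$ of $b_j$. Let $\ell_j,R$ and $\ell_j^*,R^*$ be the corresponding functions of Lemma \ref{le3.2}; they depend on $s$. The points
\[
z=\frac{s-i}{L_i},\qquad z_0=\frac{t_0(s)-i}{L_i},\qquad z^*=-\frac i{L_i}\quad(\text{the last for }i<\nu)
\]
lie in $[-\frac14,\frac14]$, and $|z-z_0|\le3/L_i$. Define $c_0(s)=a_0$ and, for $j\ge1$,
\begin{equation}\label{3.11}
c_j(s)=a_0\big(\ell_j(z)-\ell_j(z_0)\big)-\frac{\ell_j'(z)}{L_i},\qquad c_j^*(s)=-\frac{\ell_j^*(z^*)}\nu .
\end{equation}
The feedback is
\begin{equation}\label{3.12}
\begin{array}{lll}
\tau(t)=t-s,\quad&a_1(t)=-c_j(s)/|J_{i,j}|\quad&\text{if }t=t_j(s),\ j\ge0,\\[1mm]
\tau(t)=t,&a_1(t)=-c_j^*(s)/|J^*_{i,j}|&\text{if }t=t^*_j(s),\ j\ge1,\ s<\nu,
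\end{array}
\end{equation}
and $a_1=0$ at all other times. On each of the intervals, $\tau$ is affine and $1<\tau(t)\le t$. We extend it to a smooth function $\tau\ge1$ by a partition of unity. The products defining $B$ converge uniformly with respect to the nodes, so $a_1$ is piecewise continuous.

{\it Step 3: size of the feedback.} Let $t\in J_{i,j}\cup J^*_{i,j}$ with $j\ge1$, and put $b=(t-i)/L_i$ and $m=\lfloor t\rfloor$. By \eqref{3.7}, and since $L_i\le5\nu$ for $i<\nu$, the corresponding weight in \eqref{3.11} has modulus at most $(3a_0+5)\rho(b)/L_i$. Using $j^2\le1+b$ and $L_m\le(1+b)L_i$, we obtain
\begin{equation}\label{3.13}
|a_1(t)|\le4(3a_0+5)(1+b)^2\rho(b)\beta_m\le4(3a_0+5)S_0\beta_m .
\end{equation}
On $J_{i,0}$ we have $|a_1|\le a_0/(1-\beta_i)$. The number $S_0$ does not depend on $\nu$, while $\beta_m\le(4\nu)^{-1/2}$ and $\beta_m\to0$. So \eqref{2.7} holds for large $\nu$, which we now fix.

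By \eqref{3.10} and \eqref{3.13},
\[
|a_1(t)|\frac{W(t)}{W(i)}\le
\begin{cases}
C\beta_i,&t\in J_{i,j}\cup J^*_{i,j},\ j\ge1,\\
a_0e^{3\eta(i)}/(1-\beta_i),&t\in J_{i,0}.
\end{cases}
\]
This proves \eqref{3.3}. To prove \eqref{3.4}, substitute $t=t_j(s)$ on $J_{i,j}$ and use $|J_{i,0}|\le1$ and $\sum_{j\ge1}|J_{i,j}|\le1$. The starred intervals have finite total length and contribute at most $C\|v(0)\|^2$. We get \eqref{3.4} with
\[
\Gamma(s)=\frac{a_0^2e^{6\eta(i)}}{(1-\beta_i)^2}+C\beta_i^2,\qquad s\in[i,i+1).
\]

{\it Step 4: cancellation.} Fix $t$ and $\lambda$. Put $P(s)=e^{-\lambda(t-s)}$ for $s\le t$ and $P(s)=0$ for $s>t$. The same substitutions in \eqref{3.1} give
\[
\chi_\lambda(t)=\K^*(t)v(0)+\int_0^t\K(t,s)v(s)\dd s,
\]
where
\begin{align*}
\K(t,s)&=(\lambda-a_0)P(s)+\sum_{j\ge0}c_j(s)P(t_j(s)),\\
\K^*(t)&=\frac1\nu\int_0^\nu\Big[P(0)-\sum_{j\ge1}\ell_j^*(z^*)P(t_j^*(s))\Big]\dd s .
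\end{align*}
Let $s\le t$, $i=\lfloor s\rfloor$ and $b=(t-i)/L_i$. If $b\ge\frac12$, then \eqref{3.11} shows that
\[
\K(t,s)=L_i^{-1}\partial_zR(z;b,\lambda L_i)+a_0\big(R(z_0;b,\lambda L_i)-R(z;b,\lambda L_i)\big).
\]
Hence $|\K(t,s)|\le(1+3a_0)\rho(b)/L_i$ by \eqref{3.7}.

If $b<\frac12$, then $t_j(s)>t$ for all $j\ge1$, and $\K(t,s)=\lambda P(s)+a_0(P(t_0(s))-P(s))$. Since $0<t_0(s)-s<3$, we have $|\K(t,s)|\le\kappa_\lambda(t-s)$, where
\[
\kappa_\lambda(t)=\lambda e^{-\lambda t}+a_0{\bf1}_{\{t\le3\}}+3a_0\lambda e^{-\lambda(t-3)}{\bf1}_{\{t>3\}},\qquad\int_0^\infty\kappa_\lambda\dd t=1+6a_0 .
\]
In this range $W(t)\le CW(s)$, by \eqref{3.10} and $\rho(b)\ge\rho(\frac12)$. In both cases, therefore,
\[
\frac{W(t)}{W(s)}|\K(t,s)|\le C\kappa_\lambda(t-s)+\frac C{L_i(1+b)^3} .
\]
For fixed $s$, the integral of $L_i^{-1}(1+b)^{-3}$ over $t\ge s$ is at most $1$. For fixed $t$ and $m=\lfloor t\rfloor$, \eqref{3.10} gives
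\[
\frac1{L_i(1+b)^3}\le\frac1{L_m}\Big(1+\frac{t-s}{L_m}\Big)^{-2},
\]
so its integral over $s\le t$ is at most $1$ too. By Schur's test, the kernel $W(t)|\K(t,s)|/W(s)$ defines a bounded operator on $L^2(0,T)$, uniformly in $\lambda$ and $T$.

It remains to estimate $\K^*$. It is uniformly bounded, by \eqref{3.6} and the first inequality in \eqref{3.7}. If $t\ge4\nu$, then $b\ge\frac12$ for all $i<\nu$, and the bracket in $\K^*$ equals $R^*(z^*;b,\lambda L_i)$. Thus $W(t)|\K^*(t)|\le C(1+t)^{-3}$ by \eqref{3.7} and \eqref{3.10}. This proves \eqref{3.5}. \quad$\Box$

\section{General decay of the solution}\label{s4}

In this section (G1) and (G2) hold, and
\[
Q(t):=\int\|\chi_\lambda(t)\|^2\,\frac{{\rm d}\mu}\lambda .
\]
Both decay theorems will be reduced to the following lemma.

\begin{lemma}\label{le4.1}
Let $(a_1,\tau)$ be given by Proposition \ref{pr3.1}, let $v\in C([0,T_*);H)$, and define $f$ by \eqref{2.2}. Let $F$ be continuous and $\LL$ locally absolutely continuous, with
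\[
\tfrac12\|v\|^2\le F\le\LL\le C_0(F+Q).
\]
Suppose that for each $\delta>0$ there is $C(\delta)>0$ such that
\begin{equation}\label{4.1}
\LL'\le-F+\delta Q+C(\delta)\big(\|f\|^2-a_0^2\|v\|^2\big).
\end{equation}
Then $F+\|f\|^2\le KF(0)W^{-2}$ on $[0,T_*)$, where $K$ depends only on $C_0$, $C(\cdot)$, $l$, $a_0$, $\varepsilon$ and $\eta$.
\end{lemma}

{\bf Proof.} Since $\chi_\lambda(0)=v(0)$, we have $\LL(0)\le CF(0)$. Integrating \eqref{3.5} against the finite measure ${\rm d}\mu/\lambda$ gives
\begin{equation}\label{4.2}
\int_0^TW^2Q\dd t\le C_1F(0)+C_1\int_0^TW^2F\dd t .
\end{equation}
We integrate $(W^2\LL)'=W^2(\LL'+2\eta\LL)$ and use \eqref{4.1} and \eqref{3.4} to obtain
\begin{align*}
W(T)^2F(T)\le{}&CF(0)+\int_0^T\big(2C_0\eta+2C(\delta)|\Gamma-a_0^2|-1\big)W^2F\dd t\\
&+\int_0^T(2C_0\eta+\delta)W^2Q\dd t .
\end{align*}
Take $\delta=1/(8C_1)$. Choose $T_0$ so that $2C_0\eta\le\min\{\delta,\frac14\}$ and $2C(\delta)|\Gamma-a_0^2|\le\frac14$ on $[T_0,\infty)$. The last integral is at most
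\[
2\delta\int_0^TW^2Q\dd t+2C_0\eta(0)\int_0^{\min\{T,T_0\}}W^2Q\dd t .
\]
Applying \eqref{4.2} to both terms, we arrive at
\[
W(T)^2F(T)\le CF(0)+C\int_0^{\min\{T,T_0\}}W^2F\dd t .
\]
Gronwall's inequality bounds $W^2F$, and \eqref{3.3} then bounds $W\|f\|$. \quad$\Box$

\begin{lemma}\label{le4.2}
For modal solutions of \eqref{2.1} with any locally bounded force $f$, there is a functional $\LL$ such that
\begin{gather}
\E\le\LL\le C\E+\frac12\int\|\nabla\theta_\lambda\|^2\dd\mu,\label{4.3}\\
\LL'\le-\E+C\big(\|f\|^2-a_0^2\|v\|^2\big).\label{4.4}
\end{gather}
The constants depend only on $\Omega$, $g$ and $a_0$.
\end{lemma}

{\bf Proof.} Let
\[
\Psi_1=(u,v)+\frac{a_0}2\|u\|^2+\frac12\int\|\nabla\theta_\lambda\|^2\dd\mu .
\]
From \eqref{2.1}, \eqref{2.3}, \eqref{2.5} and Poincar\'e's inequality,
\begin{align}
\Psi_1'&=\|v\|^2+(f,u)-(\nabla u,\nabla w)+\int(\nabla\theta_\lambda,\nabla w-\lambda\nabla\theta_\lambda)\dd\mu\nonumber\\
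&=2\|v\|^2-2\E+(f,u)\le2\|v\|^2-\tfrac32\E+C_2\|f\|^2 .\label{4.5}
\end{align}

Fix $\Lambda$ with $\mu((0,\Lambda])>0$, and define $c$ by $c\,\mu((0,\Lambda])=1+\int_{\lambda>\Lambda}\lambda^{-1}\dd\mu$. By \eqref{2.3},
\[
U:=u-\int_{\lambda\le\Lambda}(1+c\lambda)\theta_\lambda\dd\mu
=c\int_{\lambda\le\Lambda}\theta_\lambda'\dd\mu-\int_{\lambda>\Lambda}\theta_\lambda'\,\frac{{\rm d}\mu}\lambda .
\]
The first expression gives $\|U\|\le C\sqrt\E$ and $\|U'-v\|\le C\sqrt D$. The second gives $\|\nabla U\|\le C\sqrt D$. Hence $\Psi_2=-(v,U)$ satisfies $|\Psi_2|\le C\E$ and
\begin{equation}\label{4.6}
\Psi_2'=(\nabla w,\nabla U)+(a_0v-f,U)-(v,U')\le-\|v\|^2+C\sqrt D\big(\sqrt\E+\|f\|\big).
\end{equation}

Set $\LL=N\E+\Psi_1+N_1\Psi_2$ with $N_1=3+(C_2+1)a_0^2$. Young's inequality gives
\[
N_1C\sqrt D\big(\sqrt\E+\|f\|\big)\le\tfrac12\E+\|f\|^2+C_3D .
\]
Take $N\ge C_3$ so large that \eqref{4.3} holds. Then \eqref{2.6}, \eqref{4.5} and \eqref{4.6} yield
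\begin{equation}\label{4.7}
\LL'\le-\E-\|v\|^2+(C_2+1)\big(\|f\|^2-a_0^2\|v\|^2\big)+N\big((f,v)-a_0\|v\|^2\big).
\end{equation}
With $a=a_0+1/N$, the last term is at most
\[
\frac N{2a}\big(\|f\|^2-a^2\|v\|^2\big)+\|v\|^2\le\frac N{2a}\big(\|f\|^2-a_0^2\|v\|^2\big)+\|v\|^2 .
\]
Inserting this in \eqref{4.7} proves \eqref{4.4}. \quad$\Box$

\medskip
{\bf Proof of Theorem \ref{th1}.} Take the pair of Proposition \ref{pr3.1}. The feedback commutes with the projections onto the eigenfunctions. By Lemma \ref{le2.2}, it is therefore enough to prove \eqref{2.8} for modal solutions, with a common constant.

By \eqref{2.1} and \eqref{3.2}, $-\Delta\theta_\lambda=\chi_\lambda-v$. Since $\|\nabla\theta_\lambda\|\le C\|\Delta\theta_\lambda\|$,
\[
\int\|\nabla\theta_\lambda\|^2\dd\mu\le2\E+C\int_{\lambda\le1}\|\chi_\lambda-v\|^2\dd\mu\le C(\E+Q).
\]
So the functional of Lemma \ref{le4.2} satisfies the hypotheses of Lemma \ref{le4.1} with $F=\E$, and \eqref{2.8} follows. \quad$\Box$

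\medskip
{\bf Proof of Theorem \ref{th2}.} Now $a_0=0$ and $\mu$ is finite. Put $\zeta_\lambda=\chi_\lambda-v$. By \eqref{3.1},
\[
\chi_\lambda'=f-\lambda\zeta_\lambda,\qquad\|\chi_\lambda(t)\|\le\sup_{[0,t]}\|v\|+\int_0^t\|f\|\dd s .
\]
Equation \eqref{2.10} is equivalent to $\A(u)=(f-v')+r*(f-v')$. By \eqref{3.2}, this reads
\begin{equation}\label{4.8}
u_{tt}+\A(u)=f+\int\zeta_\lambda\dd\mu .
\end{equation}
Let $D_0=\int\|\zeta_\lambda\|^2\dd\mu$. For an energy solution,
\begin{align}
\big(\E_0+\tfrac12Q\big)'&=(f,v)+\int(\zeta_\lambda,v)\dd\mu+\int(\chi_\lambda,f-\lambda\zeta_\lambda)\,\frac{{\rm d}\mu}\lambda\nonumber\\
&\le-D_0+C\|f\|\big(\|v\|+\sqrt Q\big).\label{4.9}
\end{align}

Fix $\Lambda$ with $\mu((0,\Lambda])>0$, and let $X$ be the $\mu$-average of $\chi_\lambda$ over $(0,\Lambda]$. Then
\[
\|X\|\le C\sqrt Q,\qquad\|X-v\|\le C\sqrt{D_0},\qquad\|X'\|\le\|f\|+C\sqrt{D_0}.
\]
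By \eqref{2.9} and \eqref{4.8}, the functional $\Psi=(u,v)-2(u,X)$ satisfies $|\Psi|\le C(\E_0+Q)$ and
\begin{align*}
\Psi'&=\|v\|^2-\langle\A(u),u\rangle+\Big(u,f+\int\zeta_\lambda\dd\mu\Big)-2(v,X)-2(u,X')\\
&\le-\|v\|^2-c_0^{-1}\Phi(u)+C\sqrt{\E_0}\big(\sqrt{D_0}+\|f\|\big).
\end{align*}
So $N_1\Psi'\le-2\E_0+C(D_0+\|f\|^2)$ for a suitable $N_1>0$. For large $N$, the functional $\LL=N(\E_0+\frac12Q)+N_1\Psi$ satisfies $\E_0\le\LL\le C(\E_0+Q)$ and, by \eqref{4.9},
\[
\LL'\le-2\E_0+C\|f\|^2+C\|f\|\big(\|v\|+\sqrt Q\big)\le-\E_0+\delta Q+C(\delta)\|f\|^2
\]
for every $\delta>0$. Lemma \ref{le4.1} with $F=\E_0$ gives the estimate.

Finally, let $\A(u)=-\Delta u+|u|^\gamma u$. Then \eqref{2.9} holds, and $u\mapsto|u|^\gamma u$ is Lipschitz from bounded subsets of $H_0^1$ into $L^2$. The right-hand side of \eqref{4.8} is linear in $v$, and its norm at time $t$ is at most $C(1+t)\sup_{[0,t]}\|v\|$. The contraction principle, applied to Duhamel's formula for the wave equation, gives a unique maximal solution, which is global unless its energy blows up. The usual energy identity for a source in $L^1_{\rm loc}(L^2)$ shows that it is an energy solution. The estimate just proved excludes blow-up. \quad$\Box$

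\section{Optimality of the decay rate}\label{s5}

We first reduce the question to a scalar one. Let $u$ solve \eqref{2.1} with $\|u\|+\|f\|\le Ce^{-\omega}$. Fix $\psi\in C_c^\infty(0,1)$ with $\int\psi=1$, and put $y_k=(u,\varphi_k)$ and $y=\psi*y_k$. For $t\ge1$,
\[
\sigma_k\,g*y=\sigma_ky+(\psi''+a_0\psi')*y_k-\psi*(f,\varphi_k).
\]
Since $\omega(t)-\omega(t-1)\le\eta(0)$, it follows that
\begin{equation}\label{5.1}
|y(t)|+|(g*y)(t)|\le Ce^{-\omega(t)},\qquad t\ge0 .
\end{equation}
Taking Laplace transforms shows that $y\not\equiv0$ whenever $y_k\not\equiv0$.

\begin{lemma}\label{le5.1}
Assume {\rm(G1)}, and let $\eta$ be a rate. Suppose that a real function $y$ and an integer $m\ge0$ satisfy
\[
\int_0^\infty(1+t)^mW\big(|y|+|g*y|\big)\dd t<\infty,\qquad\int_0^\infty t^my\dd t\ne0 .
\]
Then $\int_0^\infty gW_\kappa\dd t<\infty$ for some $\kappa>0$, where $W_\kappa(t)=\exp\int_0^t\min\{\eta,\kappa\}\dd s$. In particular, $\int_0^\infty gW\dd t<\infty$ if $\eta(t)\to0$.
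\end{lemma}

{\bf Proof.} If $\int y=0$, then $m\ge1$ and $\int g*y=0$. The function $Y=1*y$ then satisfies $Y(t)=-\int_t^\infty y$ and $(g*Y)(t)=-\int_t^\infty g*y$. By Fubini's theorem, it fulfils the hypotheses with $m-1$ in place of $m$. After at most $m$ such steps and a normalization, we may assume that $\int y=1$.

By dominated convergence, choose $\kappa$ with $\int(W_\kappa-1)|y|\le\frac12$. Let $Z(t)=W_\kappa(\min\{t,T\})$. Since $\log Z$ is concave and non-decreasing, $1\le Z(t+s)/Z(t)\le W_\kappa(s)$. Hence $\int_0^\infty Z(t+s)y(s)\dd s\ge\frac12Z(t)$, and
\[
\frac12\int_0^\infty gZ\dd t\le\int_0^\infty Z\,(g*y)\dd t\le\int_0^\infty W|g*y|\dd t .
\]
Now let $T\to\infty$. \quad$\Box$

\medskip
The next lemma is a known consequence of Carleman's criterion \cite[Theorem 4.3]{Sch}: two positive measures on $[0,\infty)$ with the same moments $M_k$ coincide if $\sum_kM_k^{-1/(2k)}=\infty$.

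\begin{lemma}\label{le5.2}
Let $\eta$ be a regular rate for which \eqref{1.3} fails. Then $\omega(t)/\log t\to\infty$, and every continuous real function $y\not\equiv0$ with $|y|\le Ce^{-\omega}$ has a nonzero moment.
\end{lemma}

{\bf Proof.} The non-decreasing function $t\eta(t)$ is continuous, because $\eta$ is non-increasing. It is unbounded, because \eqref{1.3} fails. This gives the first assertion. For $k\ge1$, let $T_k$ be the first time at which $t\eta(t)=k$. Then
\[
\sum_{k\ge1}T_k^{-1/2}=\frac12\int_0^\infty\lfloor t\eta(t)\rfloor\,t^{-3/2}\dd t=\infty .
\]
Suppose that all moments of $y$ vanish. Then its positive and negative parts have the same moments $M_k>0$. The function $t^{k+2}e^{-\omega(t)}$ is non-increasing for $t\ge T_{k+2}$. Splitting the integral at that point gives $M_k\le CT_{k+2}^{k+1}$. Considering separately the cases $T_{k+2}\le4^k$ and $T_{k+2}>4^k$, we obtain
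\[
M_k^{-1/(2k)}\ge c\big(T_{k+2}^{-1/2}-2^{-k}\big)
\]
with $c>0$. Carleman's criterion now gives $y\equiv0$, a contradiction. \quad$\Box$

\medskip
{\bf Proof of Theorem \ref{th3}.} (1) Choose a nonzero Fourier coefficient of $u$ and form $y$ as above. By \eqref{5.1} and Lemma \ref{le5.2}, Lemma \ref{le5.1} applies with the rate $\alpha\eta$, for any $\alpha\in(0,1)$. Hence $\int ge^{k\omega}<\infty$ with $k=\min\{\alpha,\kappa/\eta(0)\}$, and with $k=\alpha$ if $\eta\to0$. As $g$ is non-increasing, $g(t)e^{k\omega(t-1)}\le\int_{t-1}^tge^{k\omega}\le C$ for $t\ge1$. This is the assertion.

(2) Clearly (a) implies (b). Part (1), with the rate $k\eta$, shows that (b) implies (c). If \eqref{1.3} holds, (a) follows from Theorem \ref{th1}.

It remains to prove (a) when \eqref{1.3} fails and $g\le Ke^{-k\omega}$ on $[1,\infty)$. Take $a_1=0$ and $\tau=1$. Since $\omega/\log t\to\infty$, dominated convergence gives $\int ge^{k_1\omega}<1$ for small $k_1>0$. Subadditivity of $\omega$ then gives $\int re^{k_1\omega}<\infty$.

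For a modal solution $\E$ is non-increasing, so $\|\nabla\theta_\lambda(t)\|^2\le2t^2\E(0)$. Also $\mu((0,\alpha])\le e^{\alpha t}r(t)$. Splitting the integral in \eqref{4.3} at $\lambda=\alpha\le1$, we get, with some $C_4\ge1$,
\[
\LL(t)\le C_4\alpha^{-1}\E(t)+t^2e^{\alpha t}r(t)\E(0).
\]
Take $\alpha=\delta\eta(t)$ with $\delta=\min\{1/\eta(0),k_1/3\}$, so that $\alpha t\le\delta\omega(t)$. Since $\LL'\le-\E$ by \eqref{4.4},
\[
\big(e^{\delta\omega/C_4}\LL\big)'\le t^2e^{2\delta\omega}r\,\E(0).
\]
The right-hand side is integrable on $(0,\infty)$. This proves (a) for modal solutions, and hence for all solutions. \quad$\Box$

\medskip
{\bf Proof of Theorem \ref{th4}.} For each $j$, take $u_1=\varphi_j$, and let $y_j$ and $F_j$ be the $j$-th Fourier coefficients of the solution and of the force \eqref{2.2}. By \eqref{2.11},
\[
|y_j'|+\sqrt{\sigma_j}\,|y_j|+|F_j|\le Ce^{-\omega},
\]
with $C$ independent of $j$. If a number $k$ as in the statement exists, then $e^{-\omega}$ is integrable. Integrating the equation for $y_j$ over $(0,\infty)$ gives
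\begin{equation}\label{5.2}
l\sigma_j\int_0^\infty y_j\dd t=1+\int_0^\infty F_j\dd t .
\end{equation}

The map $t\mapsto t-\tau(t)$ is locally Lipschitz with nonzero derivative almost everywhere. By the area formula, its preimages of null sets are null. So the image of the measure $a_1(t)\dd t$ on $[0,T]$ has a density $h_T\in L^1(\mathbb R)$. Since $f_0=0$,
\[
\int_0^TF_j\dd t=-\int_0^Th_T(s)y_j'(s)\dd s .
\]
The functions $y_j'$ are uniformly bounded and $y_j\to0$ uniformly. Hence $y_j'\to0$ weakly-$*$ in $L^\infty(0,T)$, and the last integral tends to zero. The integral of $F_j$ over $(T,\infty)$ is small for large $T$, uniformly in $j$. Thus \eqref{5.2} shows that $\int y_j\ne0$ for large $j$. By \eqref{5.1}, Lemma \ref{le5.1} applies to $y=\psi*y_j$ with $m=0$ and the rate $k\eta$. \quad$\Box$

\begin{remark}\rm
In Theorem \ref{th1}, (G2) cannot be replaced by the condition $g'\le-\xi g$ of \cite{Liu,M}. Let $h(t)=\sum\alpha_j\cos(q_jt)$, where $q_j$ runs through the positive rationals, $\alpha_j>0$ and $\sum\alpha_j(1+q_j)\le1$. For small $c,\delta>0$, the kernel
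\[
g(t)=c(1+t)^{-2}+c\delta(1+t)^{-3}h(t)
\]
satisfies (G1) and $g'\le-g/(1+t)$. Suppose that $u$ and $f$ decay faster than every power. Then so do $y$ and $g*y$. All moments of $y$ vanish, since otherwise Lemma \ref{le5.1} would give $\int(1+t)^2g<\infty$. By Taylor's formula,
\[
t^3(g*y)(t)=c\delta\int_0^\infty h(t-s)y(s)\dd s+o(1).
\]
The integral is almost periodic and tends to zero, so it vanishes identically. Thus $\hat y({\rm i}q_j)=0$ for all $j$, and $y\equiv0$. This holds for every Fourier coefficient, so $u\equiv0$.
\end{remark}

\begin{thebibliography}{99}\small

\bibitem{AC} F. Alabau-Boussouira and P. Cannarsa, A general method for proving sharp energy decay rates for memory-dissipative evolution equations, C. R. Acad. Sci. Paris, Ser. I 347 (2009), 867--872.

\bibitem{ANP} F. Alabau-Boussouira, S. Nicaise and C. Pignotti, Exponential stability of the wave equation with memory and time delay, arXiv:1404.4456.

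\bibitem{AR} J. A. D. Appleby and D. W. Reynolds, On necessary and sufficient conditions for exponential stability in linear Volterra integro-differential equations, J. Integral Equations Appl. 16 (2004), 221--240.

\bibitem{Bo} G. J.-M. Bomisso, Two-sided weighted-history transfer for abstract systems with infinite memory, arXiv:2611.31625.

\bibitem{dB} L. de Branges, The Bernstein problem, Proc. Amer. Math. Soc. 10 (1959), 825--832.

\bibitem{CBP} H. Chellaoua, Y. Boukhatem and C. Pignotti, Well-posedness and exponential stability for abstract evolution equations with delay in the nonlinear source: frictional and viscoelastic cases, arXiv:2609.08986.

\bibitem{CP} M. Conti and V. Pata, General decay properties of abstract linear viscoelasticity, Z. Angew. Math. Phys. 71 (2020), Paper No. 6.

\bibitem{CoP} E. Continelli and C. Pignotti, Exponential decay of solutions to linear evolution equations with time-dependent time delay, arXiv:2404.03467.

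\bibitem{DN} C. M. Dafermos and J. A. Nohel, Energy methods for nonlinear hyperbolic Volterra integrodifferential equations, Comm. Partial Differential Equations 4 (1979), 219--278.

\bibitem{DY} Q. Dai and Z. Yang, Global existence and exponential decay of the solution for a viscoelastic wave equation with a delay, Z. Angew. Math. Phys. 65 (2014), 885--903.

\bibitem{FP} M. Fabrizio and S. Polidoro, Asymptotic decay for some differential systems with fading memory, Appl. Anal. 81 (2002), 1245--1264.

\bibitem{HW} K. B. Hannsgen and R. L. Wheeler, Viscoelastic and boundary feedback damping: precise energy decay rates when creep modes are dominant, J. Integral Equations Appl. 2 (1990), no. 4.

\bibitem{KS} M. Kirane and B. Said-Houari, Existence and asymptotic stability of a viscoelastic wave equation with a delay, Z. Angew. Math. Phys. 62 (2011), 1065--1082.

\bibitem{Liu} W. Liu, General decay of the solution for a viscoelastic wave equation with a time-varying delay term in the internal feedback, arXiv:1208.4007.

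\bibitem{Mac} R. C. MacCamy, A model for one-dimensional, nonlinear viscoelasticity, Quart. Appl. Math. 35 (1977), 21--33.

\bibitem{M} S. A. Messaoudi, General decay of solutions of a viscoelastic equation, J. Math. Anal. Appl. 341 (2008), 1457--1467.

\bibitem{MVN} W. Michiels, V. Van Assche and S.-I. Niculescu, Stabilization of time-delay systems with a controlled time-varying delay and applications, IEEE Trans. Automat. Control 50 (2005), 493--504.

\bibitem{Mu} S. Murakami, Exponential asymptotic stability for scalar linear Volterra equations, Differential Integral Equations 4 (1991), 519--525.

\bibitem{NP1} S. Nicaise and C. Pignotti, Stability and instability results of the wave equation with a delay term in the boundary or internal feedbacks, SIAM J. Control Optim. 45 (2006), 1561--1585.

\bibitem{NP2} S. Nicaise and C. Pignotti, Interior feedback stabilization of wave equations with time dependent delay, Electron. J. Differential Equations 2011, No. 41.

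\bibitem{PP} A. Paolucci and C. Pignotti, Exponential decay for semilinear wave equations with viscoelastic damping and delay feedback, arXiv:2009.07777.

\bibitem{P} C. Pignotti, Exponential decay estimates for semilinear wave-type equations with time-dependent time delay, arXiv:2303.14208.

\bibitem{SSV} R. L. Schilling, R. Song and Z. Vondra\v cek, Bernstein Functions, 2nd ed., De Gruyter, 2012.

\bibitem{Sch} K. Schm\"udgen, The Moment Problem, Graduate Texts in Mathematics 277, Springer, 2017.

\bibitem{SS} N. C. Singer and W. P. Seering, Preshaping command inputs to reduce system vibration, J. Dyn. Syst. Meas. Control 112 (1990), 76--82.

\end{thebibliography}

\end{document}
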